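\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\bff}{\mathbf{f}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}

\title{A Short Proof of the 2/3 Guarantee for Greedy Full-duplex
Channel Probing under Group Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Full-duplex base station can serve users whose channels it has measured
while it probes the next user. For a model in which a probe blocks only the
users of its own group, Qian, Wu, Zheng, Srinivasan and Shroff showed that a
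greedy schedule has at least 2/3 of the maximum weight, and hence achieves 2/3
of the optimal throughput region. Their analysis rests on ten lemmas. In this
paper, we prove the same guarantee with one exchange argument and one chain of
inequalities. The exchange argument edits an arbitrary schedule into the
greedy one, losing no more weight than the greedy schedule loses to
interference. The chain of inequalities bounds this loss by half of the greedy
weight. No structural property of an optimal schedule is needed.
\end{abstract}

\section{Introduction}
A multi-antenna base station (BS) has to measure a user's channel before it
can serve that user. With many users, these measurements take up much of the
time during which they remain valid. Full-duplex radios recover part of this
time, since the BS can transmit to earlier users while it listens to a new
probing signal. That signal, however, disturbs nearby receivers. The BS must
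therefore choose carefully whom to probe, and in which order.

Qian et al.~\cite{qian} studied this choice when the users form groups and
interference occurs only inside a group. Their Marginal Gain-based Greedy
(MGG) policy scans the users from the longest queue to the shortest, and
appends a user whenever doing so does not lower the weight of the schedule.
Their main theorem \cite[Theorem~3]{qian} states that MGG achieves 2/3 of the
optimal throughput region.

The policy is much simpler than its analysis. Four lemmas in \cite{qian}
describe the shape of a maximum-weight (MaxWeight) schedule. Five more compare
its probing times with those of MGG, through a matching between the users on
which the two schedules differ. A tenth bounds the interference loss by an
induction over the smallest feasible slot lengths. This raises a question:
\emph{Can the factor 2/3 be obtained without understanding the MaxWeight
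schedule at all?}

We show that it can. Our contributions are the following.
\begin{itemize}
\item We edit an arbitrary schedule into the MGG schedule, one greedy decision
at a time. Skipping a user costs nothing, and adding a user costs at most the
weight that it blocks. This takes the place of Lemmas~1--9 of \cite{qian}.
\item We bound the total blocked weight by half of the MGG weight, using only
the test passed by the last user added from each group. This takes the place
of Lemma~10 of \cite{qian}.
\end{itemize}
As in \cite{qian}, the weight bound holds for all numbers of users and
mini-slots, all partitions into groups and all queue-lengths.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:system}
sets up the model. Section~\ref{sec:greedy} contains the policy and the proof,
and Section~\ref{sec:conclusion} concludes. The standard passage from weight
to throughput, which \cite{qian} obtains by citation, is proved in the
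Appendix for completeness.

\section{Related Work}\label{sec:related}
Transmitting during channel training with a Full-duplex BS was studied by Du
et al.~\cite{du15,du16}, with an emphasis on spectral efficiency and training
duration. The queueing model, the MGG policy and the theorem considered here
are all due to Qian et al.~\cite{qian}, whose proof is the only earlier one we
know of. We keep their outline, which is to find an extra weight $\epsilon$
that covers the gap to the optimum and is at most half of the greedy weight.
Their $\epsilon$ counts the interference caused by greedy users that are
absent from the MaxWeight schedule. Ours counts that of all greedy users,
which is the worst case treated in their second part. What is new is the proof
of each part.

The tools we use are classical. Interchanging adjacent jobs goes back at least
to Smith~\cite{smith}. Forcing an optimal solution to agree with one more
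decision of an algorithm, and bounding the loss at each step, is the method by
which Buchbinder et al.~\cite{bfns} analyze their double greedy algorithm for
submodular maximization. The link between weight and stability is due to
Tassiulas and Ephremides~\cite{te}; see \cite{esp,ls} for schedules that only
approximate the maximum weight. We borrow ideas from these works but assume
none of their results.

\section{System Model}\label{sec:system}
We work in the model of \cite{qian}, in which one BS serves a set
$\mathcal{N}$ of $N$ users.

\subsection{Channel Model and User Groups}
A time-slot consists of $K$ mini-slots, and at most one user is probed in each
mini-slot. The users are partitioned into groups, and $g(u)$ is the group of
user $u$. Once probed, $u$ can receive one packet in every later mini-slot of
the same time-slot, except those in which a member of its group is probed.

\subsection{Traffic Model}
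In time-slot $t$, user $u$ has $A_u[t]$ packet arrivals and is offered rate
$R_u[t]$. Its queue-length obeys
\begin{align}\label{eq:queue}
Q_u[t+1]=\max\{Q_u[t]+A_u[t]-R_u[t],\,0\}.
\end{align}
The arrival vectors $\bA[t]$ form a stationary ergodic process with finite
mean $\blam$. The notion of stability in \cite{qian,andrews} presupposes a
countable Markov description of the system. When discussing stability, we
accordingly take $\bA[t]$ to be a function of an irreducible, positive
recurrent, countable Markov chain $Y[t]$. This includes i.i.d.\ arrivals.

\subsection{Scheduling Policy}
A \emph{schedule} is a vector $\bff=(v_1,\dots,v_K)$ over
$\mathcal{N}\cup\{0\}$ in which no user is repeated. Entry $v_k$ is the user
probed in mini-slot $k$. The entry $0$ means that nobody is probed; we give it
a group of its own and set $Q_0=0$. Users absent from $\bff$ have rate zero.
The rate of a scheduled user and the \emph{weight} of $\bff$ are
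\begin{align}\label{eq:rate}
R^{\bff}_{v_k}=\bigl|\{l>k:\ g(v_l)\neq g(v_k)\}\bigr|,
\qquad
w(\bff)=\sum_{u\in\mathcal{N}}Q_uR^{\bff}_u .
\end{align}
We write $\bff^*$ for any schedule of maximum weight.

A policy picks a schedule in each time-slot. The system is \emph{stable} if
its Markov chain has a non-empty finite set of positive recurrent states that
is reached almost surely from every initial state.

\begin{definition}
(\textit{Optimal throughput region}) The region $\Lambda^*$ consists of the
mean arrival vectors for which some policy makes the system stable. For
$\gamma>0$, a vector $\blam\geq0$ is \emph{strictly inside} $\gamma\Lambda^*$
if $\blam+\delta(1,\dots,1)\in\gamma\Lambda^*$ for some $\delta>0$.
\end{definition}

\section{The Greedy Policy}\label{sec:greedy}
We first recall the MGG policy and then prove its guarantee.

\subsection{Greedy Algorithm Description}
\begin{definition}
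(\textit{Blocking cost and marginal gain}) Suppose that $u_1,\dots,u_{j-1}$
fill the first $j-1$ mini-slots. The \emph{blocking cost} of a candidate $u$
for mini-slot $j$ is
\begin{align}
b_j(u)=\sum_{k<j:\ g(u_k)=g(u)}Q_{u_k},
\end{align}
and its \emph{marginal gain} is $Q_u(K-j)-b_j(u)$.
\end{definition}

The MGG policy runs Algorithm~\ref{alg} in every time-slot. Ties between
queue-lengths are broken by any fixed rule.

\begin{algorithm}[ht]
\caption{The MGG Algorithm of \cite{qian}}\label{alg}
\begin{algorithmic}[1]
\STATE $j\leftarrow1$
\WHILE{$j\leq K$ and some user is unexamined}
\STATE Examine an unexamined user $u$ with the longest queue.
\IF{$Q_u(K-j)\geq b_j(u)$}
\STATE Add $u$: set $u_j\leftarrow u$ and $j\leftarrow j+1$.
\ELSE
\STATE Skip $u$.
\ENDIF
\ENDWHILE
\RETURN $\bff^G=(u_1,\dots,u_\Omega,0,\dots,0)$, where $\Omega=j-1$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
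\begin{theorem}[Qian et al.~\cite{qian}]\label{thm:main}
In the model of Section~\ref{sec:system}, for all $N$ and $K$, all partitions
into groups and all non-negative queue-lengths,
\begin{align}\label{eq:main}
w(\bff^G)\geq\tfrac23\,w(\bff^*).
\end{align}
Consequently, the MGG policy stabilizes every arrival vector strictly inside
$\frac23\Lambda^*$.
\end{theorem}

\begin{IEEEproof}
The second claim follows from the first by a standard fact, which is unrelated
to groups or to the greedy rule and is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:drift}
Let $\gamma>0$. If a policy picks, as a function of the current queue-lengths,
a schedule of weight at least $\gamma w(\bff^*)$, then it stabilizes every
arrival vector strictly inside $\gamma\Lambda^*$.
\end{lemma}

To prove \eqref{eq:main}, define the \emph{extra weight}
\begin{align}
\epsilon=\sum_{j=1}^{\Omega}b_j(u_j),
\end{align}
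the total blocking cost of the added users. Part~1 shows that
$w(\bff^*)\leq w(\bff^G)+\epsilon$, and Part~2 shows that
$\epsilon\leq\frac12w(\bff^G)$. Together they give \eqref{eq:main}.

\medskip
\textbf{Part 1.} Start from $\bff=\bff^*$ and edit $\bff$ while
Algorithm~\ref{alg} runs. With $j$ the current index of the algorithm, call
the first $j-1$ entries of $\bff$ its \emph{head} and the others its
\emph{tail}. We maintain the following invariant, which holds initially:
\begin{quote}
\emph{The head is $(u_1,\dots,u_{j-1})$, and every tail entry is $0$ or an
unexamined user.}
\end{quote}
Let $u$ be the next user to be examined. By the invariant, $Q_u\geq Q_v$ for
every tail entry $v$, and the members of $u$'s group in the head have total
queue-length $b_j(u)$.

\emph{Case 1: $u$ is skipped.} If $u$ is in the tail, replace it by $0$. Then
$u$ loses at most $K-j$ packets, each member of its group in the head gains
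one, and no other user loses any. The weight does not decrease, because
$Q_u(K-j)<b_j(u)$.

\emph{Case 2: $u$ is added.} If $u$ is not yet in the tail, put it there as
follows.
\begin{itemize}
\item If the tail contains a member $v$ of $u$'s group, overwrite $v$ with
$u$. Then $u$ inherits the rate of $v$ and the other rates are unchanged, so
the weight does not decrease.
\item Otherwise, overwrite entry $K$, whose rate is zero, with $u$. Only the
members of $u$'s group in the head lose anything, namely one packet each. The
weight decreases by at most $b_j(u)$.
\end{itemize}
Now move $u$ to position $j$ by repeatedly swapping it with the tail entry $v$
just before it. By \eqref{eq:rate}, such a swap changes no rate if
$g(v)=g(u)$, and otherwise changes the weight by $Q_u-Q_v\geq0$.

Both cases preserve the invariant. When the algorithm stops, either the tail
is empty or all users have been examined, so $\bff=\bff^G$. In total, the
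weight has decreased by at most $\epsilon$.

\medskip
\textbf{Part 2.} Fix a group $i$ that appears in $\bff^G$, and let $w_i$ and
$\epsilon_i$ be its contributions to $w(\bff^G)$ and $\epsilon$. Let
$q_1\geq\dots\geq q_m$ be the queue-lengths of its added users, in the order
of addition, and let $S$ be their sum. Thus
$\epsilon_i=\sum_{1\leq k<l\leq m}q_k$.

Suppose that the last of these users occupies mini-slot $j$. The group is
never blocked afterwards, so $w_i\geq(K-j)S$. The last user passed the greedy
test, so $q_m(K-j)\geq S-q_m$. If $q_m=0$, this forces $S=0$ and
$w_i=\epsilon_i=0$. Otherwise, we may divide by $q_m$ in
\begin{align}
q_mw_i\;\geq\;S(S-q_m)\;\geq\;\sum_{k=1}^{m}q_k(S-q_k)
\;=\;2\!\!\sum_{1\leq k<l\leq m}\!\!q_kq_l\;\geq\;2q_m\epsilon_i .
\end{align}
In either case $w_i\geq2\epsilon_i$. Summing over the groups gives
$w(\bff^G)\geq2\epsilon$.
\end{IEEEproof}

\begin{remark}
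Part~1 never uses the optimality of $\bff^*$. The starting schedule may be
unsorted, may have idle mini-slots anywhere, and may contain users with
negative marginal gain. This is why no preparatory lemmas are needed.
\end{remark}

\begin{remark}
The two lossless edits in Case~2 are local forms of the facts behind
Lemmas~1--4 of \cite{qian}, and they also recover Theorem~2 of that paper.
Starting from $\bff^*$, overwrite users until each group is represented by its
longest queues, then swap entries until the queue-lengths are non-increasing
and the zeros come last. Hence a MaxWeight schedule can be found by searching
only over the number of users taken from each group.
\end{remark}

In \cite{qian}, the ratio 2/3 is approached as $K\to\infty$. Since
Algorithm~\ref{alg} adds users with zero marginal gain, the ratio is also
attained by a small instance.

\begin{proposition}
Equality can hold in \eqref{eq:main} with $N=K=3$ and positive queue-lengths.
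\end{proposition}
\begin{IEEEproof}
Take groups $\{x,y\}$ and $\{z\}$, with all queue-lengths equal to $1$ and the
users examined in the order $x,y,z$. The marginal gains are $2,0,0$, so
$\bff^G=(x,y,z)$, which has weight $2$. The schedule $(x,z,0)$ has weight $3$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
We have given a short proof of the 2/3 guarantee of \cite{qian} for the MGG
policy under group interference. Any schedule can be edited into the greedy
one for at most the total blocking cost, and the last greedy test passed in
each group keeps that cost within half of the greedy weight.

\appendices
\section{Proof of Lemma~\ref{lem:drift}}\label{app}
This is the usual Lyapunov argument \cite{te,esp,ls}, written so that only a
finite mean is required of the arrivals. The norm $\|\cdot\|$ is Euclidean.

Choose $\delta>0$ with $\bmu=(\blam+\delta(1,\dots,1))/\gamma\in\Lambda^*$. In
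a stable system with mean arrival vector $\bmu$, \eqref{eq:queue} gives, for
every fixed $\bq\geq0$,
\[
\bq\cdot\sum_{t<n}\bA[t]\leq\bq\cdot\bQ[n]+n\max_{\bff}\bq\cdot\bR^{\bff}.
\]
Almost surely some state is visited infinitely often. Dividing by $n$ along
these visits yields $\bq\cdot\bmu\leq\max_{\bff}\bq\cdot\bR^{\bff}$. The
policy of the lemma, run with mean arrival vector $\blam$, therefore satisfies
\begin{align}\label{eq:slack}
\bQ[s]\cdot\bR[s]\geq\gamma\,\bQ[s]\cdot\bmu
\geq\bQ[s]\cdot\blam+\delta\|\bQ[s]\|\qquad\text{for all }s.
\end{align}

Let $D_t=\|\sum_{s=t}^{t+T-1}(\bA[s]-\blam)\|$. By the $L^1$ ergodic theorem,
we can fix $T$ with $\mathbb{E}D_0\leq\delta T/8$. Put
$L=T(\|\blam\|+\delta)$. We claim that, for some constant $M$,
\begin{align}\label{eq:drift}
\|\bQ[t+T]\|-\|\bQ[t]\|\leq
2D_t-\frac{\delta T}{2}+L\,\mathbf{1}_{\{\|\bQ[t]\|\leq M\}} .
\end{align}
The left side is at most $\|\sum_{s=t}^{t+T-1}\bA[s]\|\leq D_t+L-\delta T$.
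This settles the cases $D_t\geq L$ and $\|\bQ[t]\|\leq M$. If $D_t<L$, then
the arrivals in these $T$ time-slots are bounded by a constant, and so are the
rates and the differences $\bQ[s]-\bQ[t]$. By \eqref{eq:queue} and
\eqref{eq:slack},
\[
\|\bQ[s+1]\|^2-\|\bQ[s]\|^2\leq
2\bQ[s]\cdot(\bA[s]-\blam)-2\delta\|\bQ[s]\|+\|\bA[s]-\bR[s]\|^2 .
\]
Replace $\bQ[s]$ by $\bQ[t]$ on the right, at bounded cost, and sum over
$t\leq s<t+T$. The Cauchy--Schwarz inequality gives
\[
\|\bQ[t+T]\|^2-\|\bQ[t]\|^2\leq2\|\bQ[t]\|(D_t-\delta T)+C,
\]
where $C>0$ depends only on $N,K,T,\blam,\delta$. Since
$y-x\leq(y^2-x^2)/(2x)$ for $x>0$, the remaining case of \eqref{eq:drift}
follows with $M=C/(\delta T)$.

Sum \eqref{eq:drift} over $t<n$. The left side telescopes to at least
$-\sum_{t<T}\|\bQ[t]\|$, while $\frac1n\sum_{t<n}D_t\to\mathbb{E}D_0$ by
Birkhoff's ergodic theorem. Hence, for any initial queue-lengths, almost
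surely
\begin{align}\label{eq:freq}
\liminf_{n\to\infty}\frac1n\bigl|\{t<n:\ \|\bQ[t]\|\leq M\}\bigr|
\geq\rho:=\frac{\delta T}{4L}>0 .
\end{align}
The passage from \eqref{eq:slack} to \eqref{eq:freq} is valid for all
stationary ergodic arrivals with finite mean.

Finally, consider the Markov chain $(\bQ[t],Y[t])$. Every state of $Y$ has
positive stationary probability, so \eqref{eq:freq} holds from every initial
state. Take a finite set $F$ of states of $Y$ with stationary probability
greater than $1-\rho$. Then the finite set
$H=\{(\bq,y):\|\bq\|\leq M,\ y\in F\}$ is almost surely visited with positive
lower frequency. A transient or null recurrent state is almost surely visited
with frequency zero. Thus the positive recurrent states in $H$ form a
non-empty finite set that is reached almost surely from every initial state,
and the system is stable.\hfill$\blacksquare$

\end{document}
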